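\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Robustness of Rooted Neighbor-Joining:\\ A Short Proof Based on Averaged Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Recovering a routing tree from noisy end-to-end distances is a basic problem of network
tomography. Ni and Tatikonda showed that their rooted neighbor-joining algorithm solves it with
$l_\infty$-radius $\frac12$ on binary trees and $\frac14$ on general trees. We prove both
guarantees by one two-paragraph induction, with no auxiliary correctness condition. The reason is
that, after its first round, the algorithm behaves exactly as if it had been started on a smaller
tree with the same error bound. One example with five terminal nodes shows that neither constant
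can be improved by any algorithm. For $\frac14$, this was conjectured by Ni and Tatikonda.
\end{abstract}

\noindent\textbf{Index terms:} Tree metrics, topology inference, rooted neighbor-joining,
$l_\infty$-radius.

\section{Introduction}

Network tomography \cite{Castro} seeks to learn the interior of a network from measurements made
at its end hosts. Ni and Tatikonda \cite{NT} reduced the inference of a routing tree to the
reconstruction of a tree from estimated distances, and proposed the \emph{rooted
neighbor-joining} (RNJ) algorithm for this task. Suppose every link has length at least $\Delta$.
Their main result \cite[Propositions 4 and 6]{NT} is that RNJ recovers a binary tree when all
errors are below $\Delta/2$, and a general tree when all errors are below
$\Delta/4$.\footnote{The two statements labeled ``Theorem'' in \cite{NT} are background results
quoted from Buneman and Atteson. We use neither.}

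Earlier proofs pass through an intermediate condition on the scores that the algorithm assigns to
pairs of nodes. In \cite{NT} it is a system of inequalities indexed by triples of nodes. One shows
that the error bound implies the system, that the system forces a correct merge, and that the
system survives the merge. General trees need a second system, with two kinds of inequalities, and
for it the proof is only outlined.

The binary case also follows from work in \emph{phylogenetics} and \emph{clustering}. Gronau and
Moran \cite{GM} had studied algorithms with the same score, and obtained radius $\frac12$ by
proving that the output refines the Buneman tree. Dreveton et al.\ \cite{DGKT} show that linkage
algorithms find every cluster that satisfies a strict separation condition on triples. These
results say that certain clusters are present in the output. For general trees one must also
exclude false clusters, which arbitrarily small errors can create.

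In this paper the induction hypothesis is the theorem itself. This is not immediate, because the
quantities that RNJ computes do not keep the error bound. If the input errors are at most
$\epsilon$, a score, or the computed distance to a new node, can be off by $3\epsilon/2$. Arguing
from that bound on the scores gives only the radii $\frac13$ and $\frac16$. We observe that the
updated scores also arise from plain averages of the input distances. RNJ never computes these
averages, but their errors are still at most $\epsilon$. The gains are the following.

\begin{itemize}
\item Both systems of inequalities disappear, together with the arguments that establish and
maintain them. In their place is the fact that averaging does not increase errors.

\item Binary and general trees are handled by the same complete proof, which relies on no outside
result and also bounds the errors of the link lengths.

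\item Optimality of both constants comes from a single example. For general trees, \cite{NT}
treats only algorithms that use its threshold rule and leaves the rest as a conjecture.
\end{itemize}

The ingredients are classical. Averaging distances is the reduction step of the unrooted
neighbor-joining algorithm \cite{SN}, and its use for controlling errors comes from the analysis
of that algorithm \cite{Atteson}, \cite[Section 2 and Proposition 26]{MLP}. The cancellation
behind the bound $2\epsilon$ in (\ref{eq:compare}) appears in \cite{NT}. Our contribution is to
recognize this reduction inside RNJ, including at nodes with many children, and to see that it
makes the intermediate conditions unnecessary.

Sections \ref{sec:model} and \ref{sec:metrics} fix the notation. Section \ref{sec:RNJ} states the
algorithm and proves its correctness, optimality and consistency. Section \ref{sec:conclusion}
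concludes.

\section{Network Model and Inference Problem} \label{sec:model}

A \emph{routing tree} $T$ is a finite tree rooted at a \emph{source} $s$ that has exactly one
child. The nodes without children are the \emph{destinations}, and they form the set $D$. Every
other node $p\neq s$ is a \emph{branching node}: its set of children $c(p)$ has at least two
members. The tree is \emph{binary} if $|c(p)|=2$ for all branching nodes. We write
$\underline{ij}$ for the nearest common ancestor of two distinct destinations $i$ and $j$.

Each link has a positive length, and the \emph{additive metric} $d(u,v)$ is the total length of
the path between $u$ and $v$. We are given symmetric estimates $\hat d(i,j)$ for the
\emph{terminal nodes} $i,j\in U=\{s\}\cup D$, and we wish to find $T$ and its link lengths.
Throughout, $\epsilon$ is a number such that
\[
|\hat d(i,j)-d(i,j)|\le\epsilon \qquad\text{for all } i,j\in U.
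\]

\begin{definition}[Atteson \cite{Atteson}]
An algorithm has \textbf{$l_\infty$-radius} $r$ on a class of trees if it finds the topology of
each tree in the class from every input with $\epsilon<r\min_e d(e)$, where $e$ ranges over the
links.
\end{definition}

\section{Additive Metrics on Trees} \label{sec:metrics}

For distinct $i,j\in D$, the depth of $\underline{ij}$ is
\begin{equation} \label{eq:rho}
\rho(i,j)=d(s,\underline{ij})=\tfrac12\big[d(s,i)+d(s,j)-d(i,j)\big].
\end{equation}
The \emph{score} $\hat\rho(i,j)$ is the last expression with $\hat d$ in place of $d$.

A difference of two scores is a sum of six input distances with coefficients $\pm\frac12$. If the
two pairs share a node $x$, the two terms $\hat d(s,x)$ cancel and four remain. Hence
\begin{equation} \label{eq:compare}
\Big|\big[\hat\rho(k,l)-\hat\rho(i,j)\big]-\big[\rho(k,l)-\rho(i,j)\big]\Big|\le
\begin{cases}
3\epsilon & \text{always},\\
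2\epsilon & \text{if the pairs share a node}.
\end{cases}
\end{equation}

\section{Rooted Neighbor-Joining Algorithm} \label{sec:RNJ}

\subsection{Binary and General Trees}

The two versions below are Algorithms 2 and 3 of \cite{NT}. Those listings also record distances
$\hat d(k,f)$, whose only role is to produce the update (\ref{eq:update}), which they state as
well.

\medskip
\noindent\rule{\linewidth}{0.4pt}\\
\emph{Algorithm: Rooted Neighbor-Joining (RNJ)}\\[-1ex]
\rule{\linewidth}{0.4pt}\\
\textbf{Input:} The estimates $\hat d$ and, for the general version, a number $\Delta>0$.
\begin{itemize}
\item[1.] Compute the scores of all pairs in $D$. Set $h(s)=0$, and $h(i)=\hat d(s,i)$ for
$i\in D$.

\item[2.] While $|D|\ge2$, perform the following round.
\begin{itemize}
\item[2.1] Take any distinct $i^*,j^*\in D$ of maximum score, and set $C=\{i^*,j^*\}$.

\item[2.2] (General version only.) Add to $C$ each other $k\in D$ with
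\[
\hat\rho(i^*,j^*)-\hat\rho(i^*,k)\le\Delta/2.
\]

\item[2.3] Give the nodes of $C$ a new parent $f$, with $h(f)=\hat\rho(i^*,j^*)$. For
$k\in D\setminus C$ set
\begin{equation} \label{eq:update}
\hat\rho(k,f)=\tfrac12\big[\hat\rho(k,i^*)+\hat\rho(k,j^*)\big].
\end{equation}
Replace $C$ by $f$ in $D$.
\end{itemize}

\item[3.] Make $s$ the parent of the node left in $D$.
\end{itemize}
\textbf{Output:} The tree so built. The link from $u$ to its child $v$ gets length
$h(v)-h(u)$.\\[-1ex]
\rule{\linewidth}{0.4pt}
\medskip

\begin{theorem}[Ni and Tatikonda] \label{thm:main}
Let every link of $T$ have length at least $\Delta>0$.
\begin{itemize}
\item[(a)] If $T$ is binary and $\epsilon<\Delta/2$, the binary version of RNJ returns the
topology of $T$.
\item[(b)] If $\epsilon<\Delta/4$, the general version of RNJ with parameter $\Delta$ returns the
topology of $T$.
\end{itemize}
\end{theorem}

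\begin{proof}
We use induction on $|D|$, the case $|D|=1$ being trivial.

\emph{The first round is correct.} Let $p=\underline{i^*j^*}$, and suppose that a child $q$ of $p$
is a branching node. Any two destinations $k,l$ below $q$ satisfy
$\rho(k,l)\ge\rho(i^*,j^*)+\Delta$. In case (a), $p$ has only two children, so one of $i^*,j^*$
lies below $q$, and we take it as $k$. By (\ref{eq:compare}), $\hat\rho(k,l)-\hat\rho(i^*,j^*)$ is
at least $\Delta-2\epsilon>0$ in case (a) and at least $\Delta-3\epsilon>0$ in case (b),
contradicting Step 2.1. So all children of $p$ are destinations, and in case (a) we have $C=c(p)$.
In case (b), the difference $\rho(i^*,j^*)-\rho(i^*,k)$ is $0$ if $k$ is another child of $p$. For
the remaining destinations $k$ it is at least $\Delta$, since $\underline{i^*k}$ lies above $p$.
Step 2.2 sees this difference with error at most $2\epsilon<\Delta/2$, so again $C=c(p)$.

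\emph{The other rounds are a run on a smaller instance.} Delete $C$ from $T$, rename $p$ as $f$,
and lengthen the link into $f$ by $\frac12[d(p,i^*)+d(p,j^*)]$. The resulting routing tree $T'$
has fewer destinations and no link shorter than $\Delta$, and it is binary if $T$ is. In $T'$, the
distance from $f$ to any $k\in U\setminus C$, including $k=s$, is $\frac12[d(k,i^*)+d(k,j^*)]$. It
is therefore estimated within $\epsilon$ by
\[
\hat d'(k,f)=\tfrac12\big[\hat d(k,i^*)+\hat d(k,j^*)\big].
\]
The other distances are unchanged, and for them we put $\hat d'=\hat d$. For $k\in D\setminus C$,
\[
\tfrac12\big[\hat d'(s,k)+\hat d'(s,f)-\hat d'(k,f)\big]
=\tfrac12\big[\hat\rho(k,i^*)+\hat\rho(k,j^*)\big],
\]
so the scores of $\hat d'$ are exactly those that RNJ holds after the first round. Its choices
depend on the data only through the scores. By induction it goes on to build $T'$, and $T'$ with
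$C$ attached to $f$ has the topology of $T$.
\end{proof}

Taking $\Delta=\min_e d(e)$ gives $l_\infty$-radius $\frac12$ on binary trees and $\frac14$ on
general trees.

\subsection{Optimality}

The first bound below is due to Atteson \cite{Atteson}. The second is Conjecture 1 of \cite{NT},
and it contains Proposition 7 of that paper. The example is elementary and may be known in other
forms.

\begin{proposition} \label{prop:optimal}
No algorithm has $l_\infty$-radius above $\frac12$ on binary trees, or above $\frac14$ on general
trees, even if it is told the minimum link length.
\end{proposition}

\begin{proof}
Consider three routing trees with destinations $1,2,3$, where parentheses enclose the children of
a branching node:
\[
T_0=(1,2,3),\qquad T_1=(1,(2,3)),\qquad T_2=(2,(1,3)).
\]
Give the four links of $T_0$ length $\frac54$, and all links of $T_1$ and $T_2$ length $1$. The
distances between distinct terminal nodes equal $\frac52$ in $T_0$, and $2$ or $3$ in $T_1$ and
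$T_2$. Now, in each tree, give node $3$ two children $4,5$ on links of length $1$. All three trees
then have minimum link length $1$, and their terminal distances $d_0,d_1,d_2$ still satisfy
\[
\|d_0-d_1\|_\infty=\|d_0-d_2\|_\infty=\tfrac12 .
\]
The input $d_0$ has error $\frac12$ for both of the binary trees $T_1$ and $T_2$. The input
$\frac12(d_0+d_1)$ has error $\frac14$ for both $T_0$ and $T_1$. On each input, an algorithm must
be wrong for one of the two trees.
\end{proof}

The five-terminal tree $T_0$ also shows why the proof of Theorem \ref{thm:main} checks that
\emph{all} children of $p$ are destinations. Nodes $1$ and $2$ are siblings and node $4$ is not
their sibling, yet $\rho(1,2)=\rho(1,4)$. Knowing that $i^*,j^*$ are siblings is thus not enough
for Step 2.2. Inequality (29) of \cite{NT} overlooks this configuration, so the outline given
there for general trees needs a further argument to exclude it.

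\subsection{Link Lengths and Consistency}

The exactness and consistency statements of \cite[Propositions 3, 5, 8 and 9]{NT} follow from the
same induction.

\begin{proposition} \label{prop:lengths}
In both cases of Theorem \ref{thm:main}, each returned link length is within $3\epsilon$ of the
true length.
\end{proposition}

\begin{proof}
Passing from $T$ to $T'$ does not change the depth of any remaining branching node. Hence every
branching node $p$ is created in the first round of an instance in which the errors are at most
$\epsilon$ and $p$ has its original depth. By (\ref{eq:rho}), $|h(p)-d(s,p)|\le3\epsilon/2$. The
same bound holds at the terminal nodes, and a link length is a difference of two depths.
\end{proof}

With $\epsilon=0$, RNJ returns the tree and its link lengths exactly. If the estimates converge in
probability as the number $n$ of probes grows, then the topology is correct with probability
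tending to $1$ and the link lengths converge in probability. Finally, suppose each estimate errs
by $\Delta/4$ or more with probability at most $e^{-cn}$. Then Theorem \ref{thm:main} and the
union bound show that the topology is correct with probability at least $1-|U|^2e^{-cn}$.

\section{Conclusion} \label{sec:conclusion}

A round of RNJ removes the children of one branching node and leaves the scores of a smaller
instance with the same error bound. This fact gives the $l_\infty$-radii $\frac12$ and $\frac14$
in one induction, along with the accuracy of the link lengths. Three trees with five terminal
nodes show that both radii are optimal among all algorithms.

\end{document}
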